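# TURNPIKE PROPERTIES OF LINEAR RELAXED CONTROL PROBLEMS WITH NONCONVEX SEPARABLE COSTS: POSITIVITY AND UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider controllable and observable linear systems with relaxed controls and running cost $f(y)+g(u)$, where $y$ is the output and $f$, $g$ are $C^1$ and superlinear, but not necessarily convex. We determine all systems whose optimal outputs have the mean square turnpike property for every such cost: either each output value can be held with zero control, or the two-sided impulse response is a constant matrix times a probability density. In the second case we obtain the exponential turnpike property, provided that the system has no imaginary zero, the costs are $C^2$, and the static cost grows quadratically at its unique minimizer. For the remaining systems there is no general algorithmic criterion. With $g(u)=u^2$ and one fixed polynomial $f$, the mean square turnpike property is undecidable among stable systems with one input and one output.

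**Mathematics Subject Classification.** 49J15, 49K15, 49N20, 03D35.

## 1. Introduction

On a long journey it pays to join a fast road, even at the price of a detour. An optimal control problem has the turnpike property if its solutions behave likewise: over a long horizon, they spend most of the time near the best steady state.

The name was introduced in economics by Dorfman, Samuelson and Solow [3]; see [20] for a survey. Porretta and Zuazua [14] proved an exponential estimate for linear-quadratic problems, and Trélat and Zuazua [19] proved a local one for nonlinear problems. Lou and Wang [12] obtained global results for

$$\dot x=Ax+Bu,\qquad \int_0^T\big(f(x)+g(u)\big)\,\mathrm dt\to\min .$$

By using relaxed controls, they dispensed with the convexity of $g$. They kept the strict convexity of $f$ and asked what happens without it [12, Sect. 8]. Sun and Yuan [18] recently removed controllability, for strongly convex costs.

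For nonconvex problems, the turnpike property is closely tied to strict dissipativity [5, 7], but this leaves a storage function to be found. The question whether an oscillation can beat every relaxed steady state is also central to periodic control [6]. The frequency test of [1] addresses it locally. Leizarowitz and Mizel [10] proved the existence of periodic minimizers for second-order scalar variational problems.

We ask which linear systems make convexity unnecessary, and whether there is an effective criterion for the others. Consider

$$\dot x(t)=Ax(t)+\int_{\mathbb R^m}Bu\,\sigma(t)(\mathrm du),\qquad x(0)=x_0,\qquad y(t)=Cx(t),\tag{1.1}$$

where $x\in\mathbb R^n$ and $y\in\mathbb R^l$. A relaxed control $\sigma(\cdot)$ is a measurable family of probability measures supported in a common compact set. The case $C=I$ is that of [12]. Throughout the paper we assume:

**(A1)** $(A,B)$ is controllable, $(A,C)$ is observable, and $C$ has rank $l$.

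**(A2)** $f:\mathbb R^l\to\mathbb R$ and $g:\mathbb R^m\to\mathbb R$ are $C^1$, and $f(y)/|y|$ and $g(u)/|u|$ tend to $+\infty$ at infinity.

**Problem $RP(x_0,T)$:** Minimize $\int_0^T\big(f(y(t))+\int g\,\mathrm d\sigma(t)\big)\,\mathrm dt$ subject to (1.1).

We denote its value by $V_T(x_0)$, an optimal pair by $(\bar x_T,\bar\sigma_T)$, and the corresponding output by $\bar y_T$.

**Problem $RQ$:** Minimize $f(Cx)+\int g\,\mathrm d\theta$ over $x\in\mathbb R^n$ and compactly supported probability measures $\theta$ with $Ax+\int Bu\,\theta(\mathrm du)=0$.

Let $I^*$ be its value, $Y_S$ the space of outputs $Cx$ of its admissible pairs, and $Y_*$ the set of optimal outputs. The following properties are required uniformly over optimal pairs and over $x_0$ in any bounded set $X$.

**Definition 1.1** (Turnpike properties). The *mean square turnpike property* holds if

$$\frac1T\int_0^T\operatorname{dist}(\bar y_T(t),Y_*)^2\,\mathrm dt\to0,\quad\text{as }T\to+\infty .$$

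When $Y_*=\{y^*\}$, the *integral turnpike property* holds if $\frac1T\int_0^T\bar y_T\,\mathrm dt\to y^*$. The *exponential turnpike property* holds if $|\bar y_T(t)-y^*|\le K(e^{-\lambda_*t}+e^{-\lambda_*(T-t)})$ for some $K,\lambda_*>0$ and all $T\ge2$, $t\in[0,T]$.

Let $G(\lambda)=C(\lambda I-A)^{-1}B$. If $A$ has no eigenvalue on the imaginary axis, the *impulse response* is the function $H\in L^1(\mathbb R;\mathbb R^{l\times m})$ with Fourier transform $G(\mathrm i\omega)$. For stable $A$, it equals $Ce^{tA}B$ for $t>0$ and vanishes for $t<0$.

**Definition 1.2.** The system is *integrating* if $C(\ker A)=\mathbb R^l$. It is *averaging* if $A$ has no eigenvalue on the imaginary axis and $H(t)=h(t)M$, where $M=G(0)$ and $h$ is a probability density on $\mathbb R$.

Under (A1) and (A2), we prove the following.

1. The mean square turnpike property holds for all $f$ and $g$ if and only if the system is integrating or averaging (Theorem 4.4). When $m=l=1$, any single nonconvex $g$ already tests this condition.
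2. For averaging systems without imaginary zeros, $C^2$ costs and a nondegenerate unique static minimum give exponential estimates for the state and the adjoint function (Theorem 5.2).
3. There is a polynomial $f$ of one variable such that, for the cost $u^2+f(y)$, no algorithm decides which stable equations $Q(\mathrm d/\mathrm dt)y=u$ have the mean square turnpike property (Theorem 6.1).

**Remark 1.3.** Sufficiency in the first result rests on the classical Jensen inequality for averaging kernels. A related result is [16], where switching is shown not to improve the throughput of a positive system with a bottleneck entrance. Undecidability was recently proved for the stability of polynomial vector fields [9, 17] and of linear model predictive control [11]. In our problem the dynamics are linear, there are no constraints, and the only nonlinearity is a fixed function of one scalar. Detecting integers by zeros of the sine is an old idea (see [15]), and expansion in slowly varying envelopes is standard in pattern formation [2].

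Sections 2 and 3 treat Problems $RQ$ and $RP(x_0,T)$. Sections 4, 5 and 6 prove the three results in order. Examples and remarks follow in Sections 7 and 8, and Appendix A contains the proof of a lemma.

## 2. Relaxed optimization problem

The convex envelope of $g$ is

$$g_c(v)=\min\Big\{\int g\,\mathrm d\theta\ \Big|\ \int u\,\theta(\mathrm du)=v\Big\}.$$

It is finite, convex and superlinear. A minimizing measure can be chosen measurably in $v$, and its support stays bounded when $v$ does (see [4, Chaps. VIII, IX]). Put

$$\gamma(y)=\min\{g_c(v)\mid Ax+Bv=0,\ Cx=y\text{ for some }x\},\qquad F=f+\gamma .$$

The function $\gamma$ is convex, lower semicontinuous and bounded below. It is finite exactly on $Y_S$. Hence $I^*=\min F$, and $Y_*$ is the nonempty compact set of minimizers of $F$.

A *process* is a pair $(x,v)$ with $v$ bounded and measurable and $\dot x=Ax+Bv$. Its output is $y=Cx$. We write $\operatorname{av}$ for the mean value of a periodic function. The following condition involves $g$ and the system, but not $f$:

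$$\operatorname{av}\gamma(y)\le\operatorname{av}g_c(v)\quad\text{for every periodic process.}\tag{J}$$

**Theorem 2.1.** *Let (A1) hold, and let $g$ range over the functions allowed by (A2).*

1. *If the system is integrating or averaging, then (J) holds for every $g$.*
2. *If (J) holds for every convex $g$, then the system is integrating or averaging.*
3. *If $m=l=1$ and (J) holds for one nonconvex $g$, then the system is integrating or averaging.*

*Proof.* 1. For an integrating system, adding an element of $\ker A$ to a steady state changes its output arbitrarily. Thus $\gamma$ is constant. Since $(\operatorname{av}x,\operatorname{av}v)$ is a steady pair, $\gamma\le g_c(\operatorname{av}v)\le\operatorname{av}g_c(v)$.

For an averaging system, a periodic process satisfies $y=h*Mv$, and $\gamma(Mv)\le g_c(v)$. Jensen's inequality gives $\gamma(y)\le h*g_c(v)$. Taking mean values yields (J).

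2. Suppose that the system is not integrating, and take $\xi\ne0$ orthogonal to $C(\ker A)$. Then $C^\top\xi=-A^\top w$ for some $w$, and every steady pair satisfies $\langle\xi,y\rangle=\langle B^\top w,v\rangle$.

Given a periodic process, let $R=\|\langle B^\top w,v\rangle\|_\infty$ and $g(u)=(|\langle B^\top w,u\rangle|-R)_+^2+\delta|u|^2$. Then $\gamma(y)\ge(|\langle\xi,y\rangle|-R)_+^2$. Applying (J) and letting $\delta\to0^+$, we get

$$\|\langle\xi,y\rangle\|_\infty\le\|\langle B^\top w,v\rangle\|_\infty\quad\text{for every periodic process.}\tag{2.1}$$

Take $v=\operatorname{Re}(v_0e^{\mathrm i\omega t})$, where $v_0\in\mathbb C^m$, $\omega\neq0$, and $\mathrm i\omega$ is not an eigenvalue of $A$. This gives $|\xi^\top G(\mathrm i\omega)v_0|\le|w^\top Bv_0|$ for all $v_0$, so

$$\xi^\top G(\mathrm i\omega)=k\,w^\top B\quad\text{for some }k\in\mathbb C,\ |k|\le1.\tag{2.2}$$

By (A1), the left side is nonzero for some such $\omega$.

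We claim that $A$ is invertible. Otherwise, take $0\neq w_0\in\ker A^\top$. Controllability gives $B^\top w_0\ne0$. Since (2.2) holds for every $w+tw_0$, the vectors $B^\top w+tB^\top w_0$, $t\in\mathbb R$, are all nonzero and mutually proportional. This is impossible.

Consequently, every $\xi\ne0$ is allowed, and $w^\top B=\xi^\top M\ne0$ with $M=G(0)$. Comparing (2.2) for two independent vectors and for their sum shows that $k$ does not depend on $\xi$. Thus $G(\lambda)=k(\lambda)M$, with $k$ a real rational function bounded on the imaginary axis. By (A1), every eigenvalue of $A$ is a pole of $G$, so none is imaginary. Hence $H=hM$ with $\int h=1$.

Finally, (2.1) gives $\|h*\phi\|_\infty\le\|\phi\|_\infty$ for bounded periodic scalar $\phi$. Take $\phi(t)=\operatorname{sign}h(-t)$ on $[-L,L)$, extended periodically, and let $L\to\infty$. We obtain $\int|h|\le1=\int h$. Therefore $h\ge0$.

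3. If $A$ is singular, observability makes the system integrating. So let $A$ be invertible. If $M=0$, then $\gamma(y)=+\infty$ for $y\ne0$, and a sinusoidal process violates (J). Thus $M\ne0$ and $\gamma(y)=g_c(y/M)$.

Since $g$ is not convex, there is an affine $\alpha\le g_c$ which equals $g_c$ exactly on an interval $[v_1,v_2]$ with $v_1<v_2$. As $\operatorname{av}(y/M)=\operatorname{av}v$, condition (J) gives

$$\operatorname{av}(g_c-\alpha)(y/M)\le\operatorname{av}(g_c-\alpha)(v).$$

So $y/M$ stays in $[v_1,v_2]$ whenever $v$ does. Apply this to the steady state with control $(v_1+v_2)/2$ plus a multiple of a given periodic process. We obtain $\|y\|_\infty\le\|Mv\|_\infty$, which is (2.1), and we conclude as before. □

## 3. Optimal relaxed control problems

Problem $RP(x_0,T)$ has an optimal pair. For every optimal pair and almost every $t$, the measure $\bar\sigma_T(t)$ is supported on minimizers of $g(u)+\langle\bar\psi_T(t),Bu\rangle$, where

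$$\dot{\bar\psi}_T=-A^\top\bar\psi_T-C^\top\nabla f(\bar y_T),\qquad\bar\psi_T(T)=0.\tag{3.1}$$

This is [12, Thm. 3.3], whose proof needs only that the state cost is $C^1$ and bounded below and that $g$ is continuous and superlinear.

Let $\bar v_T(t)$ be the barycenter of $\bar\sigma_T(t)$. Then $(\bar x_T,\bar v_T)$ minimizes $\int_0^T(f(y)+g_c(v))\,\mathrm dt$ among processes starting at $x_0$, the minimum is $V_T(x_0)$, and

$$-B^\top\bar\psi_T(t)\in\partial g_c(\bar v_T(t)),\quad\text{a.e. }t\in[0,T].\tag{3.2}$$

In Sections 3–5, $K$ denotes constants independent of $T\ge2$, of $x_0\in X$ and of the optimal pair. We first remove convexity from [12, Thm. 4.1].

**Theorem 3.1.** *Let (A1) and (A2) hold. Then $|\bar x_T|+|\bar v_T|+|\bar\psi_T|\le K$ almost everywhere on $[0,T]$.*

*Proof.* We may assume $f,g\ge0$. Put $\ell=f(\bar y_T)+g_c(\bar v_T)$ and $\ell_0=f(0)+g_c(0)$.

*Step 1. The state is bounded.* By observability and (A2), on each interval $I$ of length one,

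$$\max_I|\bar x_T|\le K\int_I(|\bar y_T|+|\bar v_T|)\,\mathrm dt\le K\Big(1+\int_I\ell\,\mathrm dt\Big).\tag{3.3}$$

Choose $R\ge\sup_X|x_0|$ so that $\max_I|\bar x_T|>R$ implies $\int_I\ell\ge\ell_0+1$.

Suppose that $b-a\ge2$, that $|\bar x_T(a)|\le R$, and that either $|\bar x_T(b)|\le R$ or $b=T$. Compare with a process which reaches $0$ in unit time, rests there and, if $b<T$, reaches $\bar x_T(b)$ during the last unit of time. This gives

$$\int_a^b\ell\,\mathrm dt\le K+\ell_0(b-a).\tag{3.4}$$

A component of $\{|\bar x_T|>R\}$ of length $\tau\ge2$ therefore satisfies $(\ell_0+1)\lfloor\tau\rfloor\le K+\ell_0\tau$. So $\tau\le K$. Every unit interval thus lies in an interval $[a,b]$ as above with $b-a\le K$. Now (3.3) and (3.4) bound $\bar x_T$ and $\int_I|\bar v_T|$.

*Step 2. The adjoint function and the control are bounded.* By Step 1 and (3.2), $|B^\top\bar\psi_T|\le K$ on at least half of each interval $[t,t+1]$. By (3.1),

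$$B^\top\bar\psi_T(t+s)=B^\top e^{-sA^\top}\bar\psi_T(t)+O(1),\qquad0\le s\le1.$$

For $|\xi|=1$, the function $s\mapsto B^\top e^{-sA^\top}\xi$ is analytic and not identically zero. By compactness, its modulus exceeds a fixed positive number on more than half of $[0,1]$. Hence $\bar\psi_T$ is bounded. Since $g_c$ is superlinear, (3.2) bounds $\bar v_T$. □

**Remark 3.2.** Controllability now gives two facts. First, each optimal process extends to a uniformly bounded process on $\mathbb R$ which vanishes outside $[-1,T+1]$. Second, a periodic process of mean cost $\beta$ can be joined in unit time, so $V_T(x_0)\le\beta T+K$. In particular, $V_T(x_0)\le TI^*+K$.

## 4. Integral and mean square turnpike properties

**Theorem 4.1.** *Let (A1), (A2) and (J) hold. Then*

$$|V_T(x_0)-TI^*|\le K,\qquad\int_0^T\big(F(\bar y_T)-I^*\big)\,\mathrm dt\le K.$$

*The time spent by $\bar y_T$ outside any given neighborhood of $Y_*$ is bounded independently of $T$. The mean square turnpike property holds, and so does the integral one if $Y_*$ is a singleton.*

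*Proof.* Repeat the extension of Remark 3.2 with period $T+2$. By (J),

$$(T+2)I^*\le\int_{-1}^{T+1}F(y)\,\mathrm dt\le\int_{-1}^{T+1}\big(f(y)+g_c(v)\big)\,\mathrm dt\le V_T(x_0)+K\le TI^*+K.$$

Since $F\ge I^*$, both estimates follow. Outside a neighborhood of $Y_*$, the function $F-I^*$ has a positive lower bound. Together with the boundedness of $\bar y_T$, this proves the rest. □

**Lemma 4.2.** *Let (A1) and (A2) hold. If $\frac1T\int_0^T\bar y_T\,\mathrm dt\to\hat y$ along a sequence $T\to\infty$, then along this sequence*

$$\liminf\frac1T\Big(V_T(x_0)-\int_0^Tf(\bar y_T)\,\mathrm dt\Big)\ge\gamma(\hat y).\tag{4.1}$$

*In particular, if $Y_*=\{y^*\}$ and $\limsup V_T(x_0)/T<I^*$, then the mean square turnpike property fails.*

*Proof.* By Theorem 3.1, the time averages of $(\bar x_T,\bar v_T)$ are bounded, and their limit points are steady pairs with output $\hat y$. Jensen's inequality gives (4.1). Mean square convergence to $y^*$ would imply $\frac1T\int_0^Tf(\bar y_T)\,\mathrm dt\to f(y^*)$, and hence $\liminf V_T(x_0)/T\ge I^*$. □

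**Theorem 4.3.** *Let (A1) hold, let $g$ be as in (A2), and suppose that (J) fails. Then there is a smooth superlinear $f$ such that $Y_*=\{y^*\}$ and*

$$\limsup_{T\to\infty}V_T(x_0)/T<I^*,\quad\forall\,x_0\in\mathbb R^n.$$

*The mean square turnpike property fails for this $f$. If $Y_S\ne\{0\}$, the integral turnpike property fails as well.*

*Proof.* Take a periodic process violating (J), and let $\mathcal O$ be the range of its output. The function $\gamma$ is an increasing limit of continuous functions. So there are a continuous $\gamma_1\le\gamma$ and $\delta>0$ with

$$\operatorname{av}\gamma_1(y)\ge\operatorname{av}g_c(v)+3\delta.$$

If $Y_S\neq\{0\}$, choose $y^*\in Y_S$ outside the convex hull of $\mathcal O$. Then choose an affine $\alpha$ with $\alpha(y^*)=-\gamma(y^*)-\delta$ and $\alpha<-\gamma_1$ on $\mathcal O$. If $Y_S=\{0\}$, put $y^*=0$ and $\alpha=-\infty$. We require

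$$F(y^*)=0,\qquad F>0\ \text{off }y^*,\qquad f>\alpha,\qquad f<\delta-\gamma_1\ \text{on }\mathcal O,$$

and $f(y)\ge|y|^2$ for large $|y|$.

Near $y^*$, these conditions are met by $-\gamma(y^*)-\langle\pi,y-y^*\rangle+|y-y^*|^2$, where $\pi\in\partial\gamma(y^*)$. Near any other point they are met by a constant, because $-\gamma$ is upper semicontinuous. The conditions are convex in the values of $f$, so a partition of unity produces a smooth $f$ satisfying all of them.

Now $I^*=0$ and $Y_*=\{y^*\}$, while the periodic process has mean cost at most $-2\delta$. Remark 3.2 and Lemma 4.2 give the first two assertions. If $Y_S\ne\{0\}$, then (4.1) and $f>\alpha$ show that every limit point $\hat y$ of the mean outputs satisfies $\alpha(\hat y)+\gamma(\hat y)\le-2\delta$. Hence $\hat y\ne y^*$. □

Theorems 2.1, 4.1 and 4.3 together give the classification.

**Theorem 4.4.** *Let (A1) hold. The following statements are equivalent, where $f$ and $g$ range over the functions satisfying (A2).*

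1. *The system is integrating or averaging.*
2. *For all $f$, $g$ and $x_0$, we have $V_T(x_0)/T\to I^*$.*
3. *For all $f$ and $g$, the mean square turnpike property holds.*

*If $Y_S\ne\{0\}$, they are also equivalent to:*

4. *For all $f$ and $g$ such that $Y_*$ is a singleton, the integral turnpike property holds.*

*If $m=l=1$, the equivalences remain true when $g$ is one arbitrary fixed nonconvex function and only $f$ varies.*

## 5. Exponential turnpike property

For an averaging system, $G(\lambda)=k(\lambda)M$ with $k$ scalar. The matrix $M$ is onto by (A1), and $\gamma(y)=\min\{g_c(v)\mid Mv=y\}$. We add two assumptions.

**(A3)** The system is averaging, and $k$ has no zero on the imaginary axis.

**(A4)** $f$ and $g$ are $C^2$, $Y_*=\{y^*\}$, and $F(y)-I^*\ge c_0|y-y^*|^2$ near $y^*$ for some $c_0>0$.

**Remark 5.1.** For $C^2$ costs, (A4) holds after replacing $f$ by $f-\langle\xi,\cdot\rangle$, for almost every $\xi$. Indeed, the Legendre transform $F^\star$ is finite and convex. By Alexandrov's theorem, for almost every $\xi$ there are $y^*$ and $K$ with

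$$F^\star(\xi+\eta)\le F^\star(\xi)+\langle y^*,\eta\rangle+K|\eta|^2,\qquad|\eta|\le1.$$

Then $F(y)-\langle\xi,y\rangle+F^\star(\xi)\ge\langle\eta,y-y^*\rangle-K|\eta|^2$, and it remains to maximize over $\eta$.

**Theorem 5.2.** *Let (A1)–(A4) hold. There is a unique steady state $x^*$ with output $y^*$. With $\psi^*=-(A^\top)^{-1}C^\top\nabla f(y^*)$, there are $K,\lambda_*>0$ such that*

$$|\bar x_T(t)-x^*|+|\bar\psi_T(t)-\psi^*|\le K\big(e^{-\lambda_*t}+e^{-\lambda_*(T-t)}\big)$$

*for all $T\ge2$, $t\in[0,T]$, $x_0\in X$ and all optimal pairs.*

*Proof.*

*Step 1. Normalization.* Write $k=Q_1/Q$ with coprime real polynomials of degrees $n_1<n_0$. Then $Q_1(0)=Q(0)\ne0$. With $\partial=\mathrm d/\mathrm dt$, the system

$$Q(\partial)z=Mv,\qquad y=Q_1(\partial)z,\qquad z\in\mathbb R^l,$$

is a controllable and observable realization of $G$. So, after a linear change of coordinates, $x=(z,\dots,z^{(n_0-1)})$. This shows that $x^*$ is unique. Optimality gives $g_c(\bar v_T)=\gamma(M\bar v_T)$, and the optimal process minimizes $\int(f(y)+\gamma(Mv))\,\mathrm dt$.

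Translate a measure realizing $g_c(v)$ or $\gamma(y)$, and use $g\in C^2$. This bounds $g_c$ and $\gamma$ from above by touching paraboloids, with curvature uniform on bounded sets. Being convex, both functions have locally Lipschitz gradients. Put $\pi=\nabla\gamma(y^*)=-\nabla f(y^*)$ and

$$f_0(y)=f(y^*+y)-f(y^*)+\langle\pi,y\rangle,\qquad\gamma_0(w)=\gamma(y^*+w)-\gamma(y^*)-\langle\pi,w\rangle\ge0.$$

On bounded sets, and for $0\le\chi\le1$, we have

$$|f_0(y)|+\gamma_0(y)\le K|y|^2,\qquad|y|^2\le K(f_0+\gamma_0)(y),\tag{5.1}$$

$$|\nabla\gamma_0|^2\le K\gamma_0,\qquad\gamma_0(\chi w+w')\le2\gamma_0(w)+K|w'|^2.\tag{5.2}$$

From now on, $z$ denotes the deviation of the optimal process from its steady value. Set $y=Q_1(\partial)z$, $w=Q(\partial)z$, and

$$\ell(z)=f_0(y)+\gamma_0(w),\qquad e(z)=\sum_{j\le n_1}|z^{(j)}|^2+\gamma_0(w).$$

Since $Q(0)=Q_1(0)$, the integral of $\langle\pi,w-y\rangle$ depends only on the end states. Thus $z$ minimizes $\int\ell$ on each subinterval, for its own end states. Moreover, $|\ell|\le Ke$.

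*Step 2. Coercivity.* Let $z_1$ have compact support, and let the corresponding $y_1$, $w_1$ stay in a fixed bounded set. Since $y_1=h*w_1$, we have $\int\gamma_0(y_1)\le\int\gamma_0(w_1)$. For small fixed $\delta>0$, it follows that

$$\int\ell(z_1)\ge\int(f_0+\gamma_0)(y_1)+\delta\int\big(\gamma_0(w_1)-\gamma_0(y_1)\big)\ge\frac1K\int e(z_1).\tag{5.3}$$

The last inequality uses (5.1), Plancherel's theorem and (A3).

*Step 3. Cutting off.* Let $[a-1,b+1]\subseteq[0,T]$. Choose a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ near $[a,b]$, supported in $(a-1,b+1)$, and with fixed transition profiles. Let $J$ be either $[a-1,a]$ or $[b,b+1]$. On $J$,

$$Q(\partial)(\chi z)=\chi w+\sum_{j<n_0}\partial^j(\chi_jz),$$

where the $\chi_j$ are smooth and supported in the interior of $J$.

Let $E$ be the causal fundamental solution of $Q(\partial)$, and let $\zeta_0=\sum_jE^{(j)}*(\chi_jz)$. The functions $E^{(j)}$, $j<n_0$, are locally bounded and smooth away from $0$. Hence the Cauchy data of $\zeta_0$ at the right end of $J$ are $O(\|z\|_{L^1(J)})$. By controllability, there is a control $w'$ on $J$ such that $\zeta=\zeta_0-E*w'$ has zero Cauchy data at both ends and

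$$\|w'\|_\infty^2+\sum_{j\le n_1}\|\zeta^{(j)}\|^2_{L^\infty(J)}\le K\int_Je(z)\,\mathrm dt.$$

Here the derivatives of $\zeta_0$ are estimated by differentiating the factors $\chi_jz$.

Do this on both intervals, extend $\zeta$ and $w'$ by zero, and put $z_1=\chi z-\zeta$ and $z_2=z-z_1$. Their controls are $\chi w+w'$ and $(1-\chi)w-w'$. Their controls and outputs are uniformly bounded by Theorem 3.1. With $J'=[a-1,a]\cup[b,b+1]$, (5.2) gives

$$\int_{J'}\big(e(z_1)+e(z_2)\big)\le K\int_{J'}e(z).$$

On $[a,b]$ we have $z_1=z$ and $z_2=0$. Moreover, $z_2$ is a competitor for $z$ on $[a-1,b+1]$. Therefore

$$\int\ell(z_1)\le\int_{J'}\big(\ell(z_1)+\ell(z_2)-\ell(z)\big).$$

Together with (5.3), this yields

$$\int_a^be(z)\,\mathrm dt\le K\int_{J'}e(z)\,\mathrm dt.\tag{5.4}$$

*Step 4. Conclusion.* We use Widman's hole-filling argument [21]. For $e_j=\int_{t-j}^{t+j}e(z)$, inequality (5.4) gives $e_j\le K(e_{j+1}-e_j)$ as long as $j+1\le\min(t,T-t)$. Thus $e_j$ is uniformly bounded and $e_j\le\frac K{K+1}e_{j+1}$. So $e_1$ is exponentially small in $\min(t,T-t)$. Interpolation with the uniform bounds on $z,\dots,z^{(n_0)}$ gives the estimate for $\bar x_T$.

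The nonnegative function $g_c-\gamma\circ M$ vanishes at $\bar v_T$. Hence (3.2) and $B^\top\psi^*=-M^\top\pi$ give

$$B^\top(\bar\psi_T-\psi^*)=-M^\top\nabla\gamma_0(w).$$

By (3.1), (5.2) and the observability of $(A^\top,B^\top)$, we get $|\bar\psi_T(t)-\psi^*|^2\le Ke_1$. Times within distance $2$ of the ends are covered by Theorem 3.1. □

## 6. Undecidability of the turnpike property

For a system outside the two classes, the answer depends on the cost. We now show that it cannot be computed in general.

**Theorem 6.1.** *Let $\mathcal S$ be a recursively enumerable set of positive integers. There are positive integers $d,\Theta$ and a computable sequence $(Q_a)_{a\ge1}$ of Hurwitz polynomials, of one degree and with real algebraic coefficients, such that the problems*

$$Q_a(\partial)y=u,\qquad g(u)=u^2,\qquad f(y)=-y^2-\frac2{d+1}y^{d+1}+y^{2d}+\Theta y^{2d+2}\tag{6.1}$$

*have the following properties.*

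1. *For every $a$, we have $I^*=0$, $Y_*=\{0\}$ and $F(y)\ge y^2/2$.*
2. *If $a\notin\mathcal S$, then $V_T(x_0)$ is bounded in $T$ and the mean square turnpike property holds.*
3. *If $a\in\mathcal S$, then $\limsup V_T(x_0)/T<0$ and the mean square turnpike property fails.*

*Taking $\mathcal S$ nonrecursive, we conclude that for one fixed cost, no algorithm decides from $Q$ whether the mean square turnpike property holds, or whether $V_T(x_0)/T\to I^*$.*

We first encode $\mathcal S$ in a Lagrangian with many unknown functions. We then carry these functions on different frequencies of the single output $y$.

By the Davis–Putnam–Robinson–Matiyasevich theorem [13], there is $\Pi\in\mathbb Z[m_1,\dots,m_k]$ such that $a\in\mathcal S$ if and only if $\Pi$ has a zero in positive integers with $m_1=a$. Let $q=(q_1,\dots,q_{4k+4})$ be a list of complex functions of $t$. It consists of *parameters* $p=(p_1,\dots,p_{k+2})$ and *fields* $s,c,z_i,v_i,w_i$, $1\le i\le k$. Put

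$$\rho=|p_{k+2}|,\qquad\varepsilon=|p_{k+1}|^2/\rho^2,\qquad\omega_i=\varepsilon+|p_i|^2/\rho^2,\qquad\Omega=\omega_1+\dots+\omega_k.$$

Let $\mathcal R$ be the sum of the squared moduli of the following *residuals*, where $\bar c$ is the complex conjugate of $c$:

$$\ddot s+\varepsilon^2s,\quad\ddot c+\varepsilon^2c,\quad(\partial^2+4\varepsilon^2)(sc),\quad(\partial^2+4\varepsilon^2)(s\bar c),\quad|s|^2+|c|^2-1,\tag{6.2}$$

$$\ddot z_i+\omega_i^2z_i,\quad\varepsilon^2(|z_i|^2+|v_i|^2)-\omega_i^2|s|^2,\quad\varepsilon^2(|z_i|^2-|w_i|^2-|s|^2)+\omega_i^2|s|^4,\tag{6.3}$$

$$\varepsilon^{\deg\Pi}\,\Pi(\omega_1/\varepsilon,\dots,\omega_k/\varepsilon),\quad\omega_1-a\varepsilon.\tag{6.4}$$

The purpose of (6.2) is to make $s$ vanish at intervals of $\pi/\varepsilon$. Then (6.3) makes $z_i$ a nonzero sinusoid vanishing at the same times, which forces $\omega_i/\varepsilon$ to be an integer. For positive integers $N,\Xi,d$, define

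$$L(q)=\rho^{2d}\Big[\mathcal R+\Xi\,\Omega^{N+1}|sc|^2-\varepsilon^N\Big(|sc|^2-\frac1{16}\Big)\Big].\tag{6.5}$$

Inside the bracket, derivatives of products are expanded, and then each field and each derivative of a field is divided by $\rho$. For $d$ large, $L$ is a polynomial in $q$, $\bar q$ and their derivatives, homogeneous of degree $2d$ and divisible by $\rho^2$.

**Lemma 6.2.** *There are $N$ and $\Xi$, depending only on $\Pi$, such that the following holds for every sufficiently large $d$.*

1. *For each $\delta>0$ there is $K_\delta$ such that, for all $a\notin\mathcal S$ and all Schwartz functions $q$,*

$$\int_{\mathbb R}L(q)\,\mathrm dt\ge-\delta\int_{\mathbb R}|\dot p|^2\,\mathrm dt-K_\delta\int_{\mathbb R}\rho^{2d+2}\,\mathrm dt.$$

2. *If $a\in\mathcal S$, there is a bounded family $q^\varepsilon$, $0<\varepsilon<1$, whose parameters are constant and whose fields are fixed trigonometric polynomials in $\varepsilon t$, such that*

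$$\operatorname{av}L(q^\varepsilon)=-\varepsilon^N/16+O(\varepsilon^{N+1}).$$

The proof is in Appendix A.

*Proof of Theorem 6.1.* Fix $N$, $\Xi$ and an even $d\ge4$ as in Lemma 6.2. Write $D=-\mathrm i\partial$ and $\phi(y)=y^{2d}-\frac2{d+1}y^{d+1}$. Inner products and norms are those of $L^2(\mathbb R)$. In Steps 1–4, all constants are independent of $a$.

*Step 1. Carrier frequencies.* Let $\nu_j=(2d+1)^j$. For $q$ with spectrum in $[-\frac1{4d},\frac1{4d}]$, put

$$y_0=\sum_j\big(q_je^{\mathrm i\nu_jt}+\bar q_je^{-\mathrm i\nu_jt}\big),\qquad y_0^d=\sum_{\nu\in\mathcal N}Y_\nu e^{\mathrm i\nu t}.$$

Here $\mathcal N$ is the set of sums of $d$ of the numbers $\pm\nu_j$, and $Y_\nu$ is obtained by multinomial expansion. The $\nu_j$ are odd, the elements of $\mathcal N$ are even, and each $Y_\nu$ has spectrum in $[-\frac14,\frac14]$.

By (6.2)–(6.5), $L$ is a linear combination of terms

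$$|p^\alpha|^2\operatorname{Re}\big(\zeta^{(i)}\overline{\zeta^{(j)}}\big),\qquad i,j\in\{0,2\}.$$

In each term, $\zeta$ is either $s\bar c$ or a monomial in the fields, and $Y=p^\alpha\zeta$ has degree $d$. The coefficients are rational polynomials in $a$ of degree at most two.

No such $Y$ contains a variable together with its conjugate. Its frequency is therefore $\nu=\sum n_j\nu_j$ with $\sum|n_j|=d$. Expansions in base $2d+1$ with digits in $[-d,d]$ are unique. So $\nu\ne0$, and no other monomial of degree $d$ has this frequency. Thus $Y_\nu$ is a positive integer multiple of $Y$, and $Y_{-\nu}=\overline{Y_\nu}$.

Let $\mu\ge\sum_{i\le4}|q^{(i)}|$. Then $p^\alpha\ddot\zeta=\ddot Y+O(\mu^{d-1}(|\dot p|+|\ddot p|))$. Integrating by parts, we obtain even rational polynomials $W_\nu=W_{-\nu}$ of degree at most four, with $W_0=0$, such that

$$\sum_{\nu\in\mathcal N}\langle Y_\nu,W_\nu(D)Y_\nu\rangle=\frac\kappa{a^2}\int L(q)+O\Big(\int\mu^{2d-1}(|\dot p|+|\ddot p|)\Big).\tag{6.6}$$

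The rational number $\kappa>0$ is fixed so small that $|W_\nu|\le\frac12$ on $[-1,1]$ for all $a\ge1$.

*Step 2. Construction of $Q_a$.* Let $r=Nd$. Call the points of $\mathcal N\cup\{\pm\nu_j\}$ *nodes*. For a node $\nu$ and $|\xi|\le\frac14$, define

$$\Phi(\nu+\xi)=\begin{cases}(1-W_\nu(\xi))^{-1},&\nu\in\mathcal N,\\ \xi^2,&\nu=\pm\nu_j\text{ and }q_j\text{ is a parameter},\\ \xi^{2r},&\nu=\pm\nu_j\text{ and }q_j\text{ is a field}.\end{cases}$$

Set $\Phi=1$ elsewhere. Let $\Delta(\xi)=\prod_\nu(\xi-\nu)^{2r}$, with the product over all nodes. Let $H_a$ be the Hermite polynomial of degree less than $\deg\Delta$ which matches $\Phi$ and its first $2r-1$ derivatives at every node. It is even, and its coefficients are rational, computable and bounded in $a$.

There is an integer $\Theta_1\ge1$ with $|H_a-\Phi|\le\Theta_1\Delta$ on $\mathbb R$ for all $a$. Near the nodes this follows from Taylor's formula, and elsewhere from comparing degrees. Thus $P_a=H_a+\Theta_1\Delta$ satisfies

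$$0\le\Phi\le P_a\le\Phi+2\Theta_1\Delta.\tag{6.7}$$

Spectral factorization gives a computable Hurwitz polynomial $Q_a$, with real algebraic coefficients, such that $|Q_a(\mathrm i\xi)|^2=1+P_a(\xi)$.

Since $P_a(0)=1$, we have $F=y^2+\phi(y)+\Theta y^{2d+2}\ge y^2/2$ for every $\Theta\ge1$. This proves assertion 1. For compactly supported $y$, Plancherel's theorem gives

$$\int\big(u^2+f(y)\big)=\langle y,P_a(D)y\rangle+\int\phi(y)+\Theta\int y^{2d+2}.\tag{6.8}$$

*Step 3. Completing the square.* Write $\|y\|_\Phi^2=\langle y,\Phi(D)y\rangle$, and put

$$\eta=\sum_{\nu\in\mathcal N}e^{\mathrm i\nu t}(1-W_\nu(D))Y_\nu .$$

This function is real, and $\Phi(D)\eta=y_0^d$. Consider any real $y=y_0+y_1$, and take $\mu=|y|+\sum_{i\le4}|q^{(i)}|$. Then $|y_0|+|y_1|\le K\mu$ and $|\eta|\le K\mu^d$.

The spectra of $y_0$ and $y_0^d$ are disjoint, so $\int y_0^{d+1}=0$. By Taylor's formula,

$$\int\phi(y)=-2\langle y_0^d,y\rangle+\|y_0^d\|^2+O\Big(\int\big(\mu^{d-1}y_1^2+\mu^{2d-1}|y_1|\big)\Big).$$

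Moreover,

$$\|y\|_\Phi^2-2\langle y_0^d,y\rangle+\|y_0^d\|^2=\|y-\eta\|_\Phi^2+\sum_\nu\langle Y_\nu,W_\nu(D)Y_\nu\rangle.$$

Combining these with (6.6), we get

$$\|y\|_\Phi^2+\int\phi(y)=\|y-\eta\|_\Phi^2+\frac\kappa{a^2}\int L(q)+O\Big(\int\mathcal E\Big),\tag{6.9}$$

where $\mathcal E=\mu^{d-1}y_1^2+\mu^{2d-1}(|y_1|+|\dot p|+|\ddot p|)$.

*Step 4. The case $a\notin\mathcal S$.* Let $y$ be the output of a compactly supported process. Choose a smooth even $\chi$ with $0\le\chi\le1$, equal to $1$ near $0$ and supported in $[-\frac1{4d},\frac1{4d}]$. Put $q_j=\chi(D)(ye^{-\mathrm i\nu_jt})$. These are Schwartz functions, and Young's convolution inequality gives $\int\mu^{2d+2}\le K\int y^{2d+2}$.

Let $\chi_0(\xi)=\sum_{j,\pm}\chi(\xi\mp\nu_j)$. Then $y_0=\chi_0(D)y$ and $\chi_0(D)\eta=0$. Hence

$$y_2:=y_1-\eta=(1-\chi_0(D))(y-\eta).$$

The function $\Phi$ has a positive lower bound where $\chi_0\ne1$. Using also the definition of $\Phi$ at the carriers of the parameters, we find

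$$\|y_2\|^2+\|\dot p\|^2+\|\ddot p\|^2\le K\|y-\eta\|_\Phi^2.\tag{6.10}$$

For $0<\delta<1$, we claim that

$$\mathcal E\le K\delta\big(y_2^2+|\dot p|^2+|\ddot p|^2\big)+K_\delta\mu^{2d+2}.\tag{6.11}$$

Where $\mu>\delta$, this follows from $\mathcal E\le K(\mu^{d+1}+\mu^{2d})$. Where $\mu\le\delta$, use $y_1^2\le2y_2^2+K\mu^{2d}$, the inequality $\mu^{2d-1}b\le\mu^{d-1}b^2+\mu^{3d-1}$, and $3d-1\ge2d+2$.

Insert (6.11) and Lemma 6.2(1) into (6.9). For small $\delta$, the quadratic terms are absorbed by (6.10). Thus

$$\|y\|_\Phi^2+\int\phi(y)\ge-K_0\int y^{2d+2},$$

with $K_0$ independent of $y$ and of $a\notin\mathcal S$. Fix an integer $\Theta\ge K_0+1$. By (6.7) and (6.8),

$$\int\big(u^2+f(y)\big)\ge\int y^{2d+2}.$$

Apply this to the extension in Remark 3.2. For fixed $a$, both $|V_T(x_0)|$ and $\int_0^T\bar y_T^{2d+2}\,\mathrm dt$ are then bounded uniformly in $T\ge2$ and $x_0\in X$. Hölder's inequality completes the proof of assertion 2.

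*Step 5. The case $a\in\mathcal S$.* Let $1/\varepsilon$ be a large integer, and put $\rho=\varepsilon^N$, $q=\rho q^\varepsilon$ and $y=y_0+\eta$. Then $y$ is a periodic trigonometric polynomial, hence the output of a periodic process. Identities (6.8) and (6.9) hold with mean values in place of integrals.

Here $\dot p=0$, $\mu=O(\rho)$ and $y_1=\eta$, so $\mathcal E=O(\rho^{2d+2})$. The spectrum of $y$ lies within $O(\varepsilon)$ of the nodes, and the parameters contribute to $y_0$ only at the nodes themselves. So both $\operatorname{av}(y_0\Phi(D)y_0)$ and $\operatorname{av}(y(P_a-\Phi)(D)y)$ are $O(\rho^2\varepsilon^{2r})=O(\rho^{2d+2})$. Therefore

$$\operatorname{av}\big(u^2+f(y)\big)=\rho^{2d}\Big(-\frac{\kappa}{16a^2}\varepsilon^N+O(\varepsilon^{N+1})\Big)<0$$

for small $\varepsilon$. Remark 3.2 and Lemma 4.2 give assertion 3. □

Undecidability already occurs arbitrarily close to the averaging class.

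**Corollary 6.3.** *For every $\tau_0>0$, there is a polynomial $f$ such that, for the cost $u^2+f(y)$, the mean square turnpike property is undecidable among stable systems satisfying (A1), with $m=l=1$ and real algebraic coefficients, whose impulse response is within $\tau_0$ of a probability density in $L^1$.*

*Proof.* Let $2j+2=\deg\Delta$. Apply the interpolation of Step 2 to $(1+\xi^2)^j\Phi$, and divide the result by $(1+\xi^2)^j$. This gives rational functions $P_a=\Theta_1\xi^2+R_a(\xi)$ satisfying (6.7). The $R_a$ are bounded, uniformly in $a$, in the Wiener algebra of constants plus Fourier transforms of $L^1$ functions.

For small rational $\tau>0$, take a minimal realization of the stable minimum-phase $G_a$ with $|G_a(\mathrm i\xi)|^{-2}=1+\tau P_a(\xi)$ and $G_a(0)>0$. Let $f=-y^2+\tau(\phi+\Theta y^{2d+2})$. The cost is $\tau$ times the right side of (6.8), so the preceding proof applies.

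In the Wiener algebra, $1+\tau P_a=(1+\tau\Theta_1\xi^2)(1+O(\tau))$. Splitting the logarithm of the second factor into causal and anticausal parts gives

$$G_a(\mathrm i\xi)=\big(1+\mathrm i\sqrt{\tau\Theta_1}\,\xi\big)^{-1}\big(1+O(\tau)\big).$$

So the impulse response is within $O(\tau)$ of an exponential density, uniformly in $a$. □

## 7. Examples

**Example 7.1.** Let $C=I$, as in [12]. The system is integrating exactly when $A=0$. If it is averaging, then $k(\lambda)(\lambda I-A)M=B=-AM$ with $M$ onto, which forces $A$ to be scalar. Conversely, if $A=\alpha I$ with $\alpha\ne0$, the system is averaging, with $h(t)=|\alpha|e^{\alpha t}$ on $\{\alpha t<0\}$.

Thus, in the setting of [12], the integral and mean square turnpike theorems survive the removal of all convexity if and only if $A$ is a multiple of the identity.

**Example 7.2.** Consider $Q(\partial)y=u$, where $Q$ has any positive degree and only real roots. If $Q(0)=0$, the system is integrating. Otherwise $h$ is a convolution of one-sided exponential densities, and (A3) holds even if the system is unstable.

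The mean square turnpike property therefore holds for all costs satisfying (A2). If $Q(0)\ne0$ and the costs are $C^2$, the exponential one holds after almost every linear perturbation of $f$.

Another averaging class consists of the stable systems satisfying (A1), with $m=l=1$, for which $B$, $C$ and the off-diagonal entries of $A$ are nonnegative.

**Example 7.3.** Consider $\ddot y+2\beta\dot y+y=u$ with $\beta>0$. For $g(u)=u^2$, Parseval's identity shows that (J) is equivalent to $|G(\mathrm i\omega)|\le1$ for all $\omega$. Since

$$|G(\mathrm i\omega)|^{-2}=1+(4\beta^2-2)\omega^2+\omega^4,$$

the mean square turnpike property holds for all $f$ exactly when $\beta\ge1/\sqrt2$.

For $g(u)=u^4-u^2$, or any other nonconvex $g$ allowed by (A2), Theorem 4.4 raises the threshold to critical damping, $\beta\ge1$.

## 8. Concluding remarks

In [12], the turnpike property comes from the convexity of the state cost. Theorem 4.4 identifies, under (A1) and (A2), exactly which systems can replace that convexity. For them, the long-run optimal value and outputs are found by minimizing $f+\gamma$.

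If $\mathcal S$ is nonrecursive, its complement is not recursively enumerable. Theorem 6.1 therefore shows that no sound family of mechanically checkable certificates, such as sums-of-squares storage functions, covers all problems (6.1) that have the mean square turnpike property.

Several questions remain. Theorem 5.2 does not treat integrating systems or imaginary zeros. We have not described the optimal trajectories when the turnpike property fails. Finally, the degrees in Theorem 6.1 are very large, and we do not know whether the problem is decidable for quartic $f$.

## Appendix A. Proof of Lemma 6.2

*Proof.* 1. Let $a\notin\mathcal S$, and take $\Xi\ge4$, $d\ge4$ and $K_\delta\ge2$. With the convention of (6.5), put

$$\mathcal D=\rho^{2d}\big(\mathcal R+\Xi\,\Omega^{N+1}|sc|^2+K_\delta\rho^2\big)+\delta|\dot p|^2,\qquad\mathcal G=\rho^{2d}\varepsilon^N\Big(|sc|^2-\frac1{16}\Big).$$

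We must prove $\int\mathcal G\le\int\mathcal D$. It suffices to show $\int_{\mathcal B}\mathcal G\le\frac12\int\mathcal D$ for the open set $\mathcal B=\{\mathcal G>\mathcal D/2\}$.

*Step 1. Bounds on $\mathcal B$.* On $\mathcal B$ we have $\rho,\varepsilon>0$ and, for the normalized fields, $|sc|>\frac14$. Also $\Xi\,\Omega^{N+1}<2\varepsilon^N\le2\Omega^N$, so

$$\varepsilon\le\omega_i\le\Omega<2/\Xi\le\tfrac12.$$

For $\Sigma=|s|^2+|c|^2$, we get $(\Sigma-1)^2\le2\varepsilon^N|sc|^2\le\Sigma^2/4$. Hence $\Sigma\le2$. Consequently,

$$\frac1{32}\le|s|^2,|c|^2\le2,\qquad\mathcal R+K_\delta\rho^2\le2\varepsilon^N,\qquad\mathcal G\le\rho^{2d}\varepsilon^N\quad\text{on }\mathcal B.\tag{A.1}$$

*Step 2. Reduction to one interval.* Fix $t_0\in\mathcal B$. Let $\rho_0$, $\varepsilon_0$ and $m_i\in[1,1/\varepsilon_0]$ be the values of $\rho$, $\varepsilon$ and $\omega_i/\varepsilon$ at $t_0$. Let $J$ be the largest open interval containing $t_0$ on which

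$$|t-t_0|<2\pi/\varepsilon_0,\qquad|p(t)-p(t_0)|<\rho_0^3.$$

On $J$, the quantities $\rho/\rho_0$, $\varepsilon$ and $\omega_i$ vary by $O(\rho_0^2)=O(\varepsilon_0^N/K_\delta)$. For large $K_\delta$, both $\rho^{2d}$ and $\rho^{2d}\varepsilon^N$ thus stay within a factor $2$ of their values at $t_0$. We claim that

$$\int_J\mathcal D\ge8|J|\rho_0^{2d}\varepsilon_0^N.\tag{A.2}$$

By (A.1), this implies $\int_{J\cap\mathcal B}\mathcal G\le\frac14\int_J\mathcal D$. Each compact subset of $\mathcal B$ is covered by finitely many such intervals, and a minimal cover has overlap at most two. So (A.2) proves assertion 1.

If $|J|<4\pi/\varepsilon_0$, then $|p-p(t_0)|=\rho_0^3$ at an end of $J$. Hence $\int_J\mathcal D\ge\delta\rho_0^6/|J|$. This gives (A.2) for large $K_\delta$, since $|J|^2\varepsilon_0^N\le16\pi^2$ for $N\ge2$, and $\rho_0^{2d-6}\le2/K_\delta$.

It remains to obtain a contradiction when $|J|=4\pi/\varepsilon_0$ and (A.2) fails. In that case, the mean of $\mathcal R$ over $J$ is at most $16\varepsilon_0^N$.

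*Step 3. The field $s$ nearly vanishes twice.* Use the variable $\theta=\varepsilon_0(t-t_0)\in(-2\pi,2\pi)$, denote its derivative by a prime, and normalize the fields by the constant $\rho_0$.

Call a quantity *negligible* if it is at most $K\varepsilon_0^{\alpha N-\beta}$ in modulus, where $K,\alpha,\beta>0$ depend only on $\Pi$. This property is preserved by sums, positive powers and multiplication by fixed powers of $1/\varepsilon_0$. Only finitely many such quantities occur below. Since $\varepsilon_0<2/\Xi$, we can choose $N$, and then $\Xi$, so that $\varepsilon_0<10^{-3}$ and each of them is at most $\varepsilon_0^3$.

All residuals are negligible in $L^2(-2\pi,2\pi)$, and also at $\theta=0$ by (A.1). The functions $\rho/\rho_0-1$, $\varepsilon/\varepsilon_0-1$ and $\omega_i/\varepsilon-m_i$ are uniformly negligible.

The last residual in (6.2) bounds $s$ in $L^2$. The first then shows that $s''+s$ is negligible in $L^2$. By variation of constants, $s-S$ is uniformly negligible, where

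$$S(\theta)=s(0)(\cos\theta+\sigma\sin\theta),\qquad\sigma=s'(0)/s(0).$$

Being a sinusoid bounded in $L^2$, the function $S$ satisfies $|S|+|S'|\le K$.

Put $\sigma_1=c'(0)/c(0)$. At $t_0$, apply the identity

$$(\partial^2+4\varepsilon^2)(sc)=c(\ddot s+\varepsilon^2s)+s(\ddot c+\varepsilon^2c)+2(\dot s\dot c+\varepsilon^2sc),$$

and the same identity with $\bar c$ in place of $c$. By (A.1), both $\sigma\sigma_1+1$ and $\sigma\bar\sigma_1+1$ are negligible. Conjugating the second and dividing, we see that $\bar\sigma/\sigma-1$ is negligible. Hence so is $\operatorname{Im}\sigma/\operatorname{Re}\sigma$.

Choose $\theta_0\in(0,\pi)$ with $\cot\theta_0=-\operatorname{Re}\sigma$. Then

$$|S(\theta_0)|=|S(\theta_0-\pi)|\le\sqrt2\,|\operatorname{Im}\sigma/\operatorname{Re}\sigma|,$$

which is negligible.

*Step 4. Each $m_i$ is nearly an integer.* The second residual in (6.3) gives $\|z_i\|_{L^2}\le K/\varepsilon_0$. The first then shows that $z_i''+m_i^2z_i$ is negligible in $L^2$. Hence $z_i-Z_i$ is uniformly negligible for some

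$$Z_i(\theta)=\alpha_i\cos m_i(\theta-\theta_0)+\beta_i\sin m_i(\theta-\theta_0),\qquad|\alpha_i|+|\beta_i|\le K/\varepsilon_0.$$

By the last two residuals in (6.3), the functions

$$\big(|Z_i|^2-m_i^2|S|^2\big)_+,\qquad\big(|S|^2-m_i^2|S|^4-|Z_i|^2\big)_+\tag{A.3}$$

are negligible in $L^2$. Their Lipschitz constants are at most $K\varepsilon_0^{-3}$. The inequality

$$\|b\|_\infty\le K\big(\|b\|_{L^2}+\|b'\|_\infty^{1/3}\|b\|_{L^2}^{2/3}\big)$$

shows that they are uniformly negligible.

Evaluating the first function in (A.3) at $\theta_0$ and $\theta_0-\pi$ shows that $\alpha_i$ and $\beta_i\sin m_i\pi$ are negligible. Since $|S(0)|^2\ge\frac1{32}$, there is a point where $|S|^2=1/(32m_i^2)$. At that point, the second function in (A.3) gives $|Z_i|^2\ge\varepsilon_0^2/64$. So $|\beta_i|\ge\varepsilon_0/16$, and $\sin m_i\pi$ is negligible. Thus $m_i$ is at a negligible distance from a positive integer $\hat m_i$.

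By (6.4) at $t_0$, both $\Pi(m_1,\dots,m_k)$ and $m_1-a$ are negligible. Since $m_i\le1/\varepsilon_0$, the integers $\Pi(\hat m_1,\dots,\hat m_k)$ and $\hat m_1-a$ are negligible too. They are therefore zero, which contradicts $a\notin\mathcal S$.

2. Let $(m_1,\dots,m_k)$ be a zero of $\Pi$ in positive integers with $m_1=a$. With $\theta=\varepsilon t$, take

$$p_{k+2}=1,\quad p_{k+1}=\sqrt\varepsilon,\quad p_i=\sqrt{(m_i-1)\varepsilon},\quad s=\sin\theta,\quad c=\cos\theta,\quad z_i=\sin m_i\theta.$$

The trigonometric polynomials

$$m_i^2\sin^2\theta-\sin^2m_i\theta,\qquad\sin^2m_i\theta-\sin^2\theta+m_i^2\sin^4\theta$$

are nonnegative. For the first this is standard. For the second it is clear when $|\sin\theta|\ge1/m_i$. Otherwise $\theta$ is within $\pi/(2m_i)$ of $\pi\mathbb Z$, and then $|\sin m_i\theta|\ge|\sin\theta|$.

By the Fejér–Riesz theorem [8], these two polynomials equal $|v_i|^2$ and $|w_i|^2$ for some trigonometric polynomials $v_i$, $w_i$. With this choice all residuals vanish. Since $\operatorname{av}|sc|^2=\frac18$ and $\Omega=O(\varepsilon)$, assertion 2 follows. □
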